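\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf A}
\newcommand{\M}{\mathbf M}
\newcommand{\I}{\mathbf I}
\newcommand{\AD}{\mathbf A^{\rm D}}
\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\hM}{\widehat{\mathbf M}}
\newcommand{\hb}{\widehat{\mathbf b}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{Preconditioned GMRES for the pseudoinverse solution of range-symmetric linear systems, and the optimal rate of deterministic transpose-free methods}
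\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GMRES-type methods can compute the pseudoinverse solution of a singular range-symmetric system $\A\m x=\m b$, but a preconditioner $\M$ generally changes the vector that they compute. We determine the asymptotic cost of computing the correct vector. Suppose that the field of values of $\A\M^{-1}$ on $\ran(\A)$ lies in a compact convex subset $\Omega$ of the open right half-plane, symmetric about the real axis and with nonempty interior. Let $\rho$ be the asymptotic convergence factor of $\Omega$. Fix the nullity $\nu$ and a sufficiently large bound on the norms of $\A$, $\A^\dag$, $\M$, and $\M^{-1}$, and let the dimension be arbitrary. Among deterministic methods that know $\M$ and access $\A$ only through products $\A\m v$, the optimal worst-case convergence factor per product is exactly $\rho$ for $\nu=0$, $\rho^{1/2}$ for $\nu=1$, and $\rho^{1/3}$ for every $\nu\ge2$. For the Drazin-inverse solution of a general system of index $\alpha\geq1$, under the corresponding assumptions, it is exactly $\rho^{1/(2\alpha+1)}$. The last two factors are approached by a single run of GMRES on a consistent block system whose preconditioner has one extra corner block. In exact arithmetic, and given a bound on the index, this method reaches the Drazin-inverse solution without breakdown for every $\A$, every $\m b$, and every nonsingular $\M$. It needs no basis of the null space.
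\end{abstract}

\section{Introduction}

Let $\A\in\R^{n\times n}$ be a large singular matrix that is available only through products $\A\m v$, and consider
\begin{equation}\label{lin}
\A\m x=\m b,
\end{equation}
where $\m b$ need not belong to $\ran(\A)$. Our main interest is in range-symmetric matrices, those with $\ran(\A)=\ran(\A^\top)$, and in the pseudoinverse solution $\A^\dag\m b$. For these matrices it coincides with the Drazin-inverse solution $\AD\m b$, which we study for arbitrary square matrices as well.

Without a preconditioner, the problem is well understood. For range-symmetric $\A$, GMRES \cite{saad} finds a least squares solution \cite{brown}, while RRGMRES \cite{calvetti} and DGMRES \cite{sidi} find $\A^\dag\m b$. Du, Fan, and Wang \cite{du} introduced a further method, RSMAR. They also showed that the lifting strategy of Liu, Milzarek, and Roosta \cite{liu}, which subtracts a multiple of the residual, turns the final GMRES or RSMAR iterate into $\A^\dag\m b$. The pseudoinverse solution therefore comes at almost no extra cost.

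Large systems usually need a preconditioner $\M$, and then these results no longer apply. The matrix $\A\M^{-1}$ is generally not range-symmetric, and its generalized inverses do not give those of $\A$. Even in the symmetric case, preconditioning changes the norms in which the residual and the solution are minimized \cite{choi,liu}. Preconditioning is the first of the directions left open in \cite[section 6]{du}. One remedy is to compute the null space by preconditioned iterations and to project it out, as Jiao and Chen do \cite{jiao}. For a range-symmetric matrix of nullity $\nu$, this approach takes $\nu$ solves for the null space and one for the solution. Another remedy is to restore symmetry by using $\A^\top$ \cite{sugihara}, which leads to normal equations.

We ask whether some preconditioned form of lifting, RSMAR, or DGMRES can deliver $\A^\dag\m b$ for the cost of one consistent solve, and if not, how many solves are needed. We use the standard field-of-values assumption, under which a consistent system can be solved with convergence factor $\rho$ per product with $\A$. A factor $\rho^{1/p}$ then corresponds to the cost of $p$ solves.

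Our contributions are the following.
(i) We give a preconditioned GMRES method that, in exact arithmetic and given a bound on the index, determines $\AD\m b$ without breakdown for every nonsingular $\M$. Its residual norm bounds its error (Theorem \ref{term}).
(ii) For a small enough value of its one parameter, the method inherits any polynomial convergence bound for $\A\M^{-1}$ on $\ran(\A)$, with an arbitrarily small loss in the factor (Theorem \ref{conv}).
(iii) We determine the optimal worst-case convergence factor of deterministic transpose-free methods on the classes of section \ref{classes}, for sufficiently large norm bounds (Theorem \ref{main}). The pseudoinverse solution of a range-symmetric system costs exactly $\min\{\nu+1,3\}$ solves, and the Drazin-inverse solution of a system of index $\alpha$ costs exactly $2\alpha+1$ solves. Thus the question above has a negative answer for these methods, but three solves suffice asymptotically whatever the nullity.
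(iv) In the same setting, an initial delay proportional to $\nu$ is unavoidable (Theorem \ref{delay}).

Section 2 collects the background and defines the problem classes. Section 3 presents the methods and their convergence. Section 4 proves the matching lower bounds, and section 5 lists what remains open.

{\it Other related research}. The convergence rates of unpreconditioned DGMRES and GMRES were compared in \cite{greenbaum}. Lower bounds for deterministic linear solvers by resisting oracles are classical \cite{nemirovsky}. Derezi\'nski, Epperly, and Meyer \cite{derezinski} proved lower bounds for randomized solvers of unpreconditioned nonsingular systems that are sharp up to a factor of four. Other limits of transpose-free computation are given in \cite{halikias}. The block system that we use consists of the equations for the Laurent coefficients of the resolvent at zero. Such equations are familiar from Markov decision processes \cite{veinott} and analytic perturbation theory \cite{avrachenkov}. To our knowledge, the preconditioner for this system and the exact costs in (iii) are new.

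\section{Preliminaries}

\subsection{Notation}

Vectors and matrices are real unless stated otherwise, $\|\cdot\|$ is the Euclidean or spectral norm, and $\m e_i$ is the $i$th coordinate vector. We write $(\m u,\m v)$ for a stacked column vector. All arithmetic is exact.

For a matrix $\m X$ with $s$ columns, let $\vol(\m X)=\det(\m X^\top\m X)^{1/2}$. Then $\vol(\m B\m X)$ is at most $\vol(\m X)$ times the product of the $s$ largest singular values of $\m B$. For a subspace $\cU$, the volume of the projections of $\m x_1,\dots,\m x_s$ onto $\cU^\perp$ is
\begin{equation}\label{voldist}
\vol_{\cU}(\m x_1,\dots,\m x_s)=\prod_{j=1}^s\dist\big(\m x_j,\ \cU+\spa\{\m x_1,\dots,\m x_{j-1}\}\big).
\end{equation}
It does not depend on the order of the vectors.

\subsection{Generalized inverses}

If $\ind(\A)\le\alpha$, then $\R^n=\ran(\A^\alpha)\oplus\nul(\A^\alpha)$. The Drazin inverse $\AD$ inverts $\A$ on the first summand and vanishes on the second. The projector
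$$\m Q=\I-\A\AD$$
commutes with $\A$ and satisfies $\A^\alpha\m Q=\AD\m Q=\m 0$. If $\A$ is range-symmetric, then $\ind(\A)\le1$, $\AD=\A^\dag$, and $\m Q$ is the orthogonal projector onto $\nul(\A)$; see \cite[section 2.3]{du}. We always write $\nu=\dim\nul(\A)$. Our constants will depend on a number $\Gamma$ such that
\begin{equation}\label{norms}
\max\{\|\A\|,\|\AD\|,\|\M\|,\|\M^{-1}\|\}\le\Gamma,
\end{equation}
but never on $n$.

\subsection{Field of values and convergence factor}

For a subspace $\mathcal S\subseteq\R^n$, let
$$F(\m B,\mathcal S)=\{\m v^*\m B\m v:\ \m v\in\mathcal S+{\rm i}\mathcal S,\ \|\m v\|=1\},\qquad F(\m B)=F(\m B,\R^n).$$
Throughout, $\Omega$ is a compact convex subset of the open right half-plane that is symmetric about the real axis and has nonempty interior. If $F(\m B)\subseteq\Omega$, then
\begin{equation}\label{fovnorm}
\|\m B\|\le2\max_{z\in\Omega}|z|,\qquad \|\m B^{-1}\|\le1/\min_{z\in\Omega}{\rm Re}\,z.
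\end{equation}
The conformal map of $\{|z|>1\}$ onto the complement of $\Omega$ can be normalized as
\begin{equation}\label{conf}
\phi(z)=-\gamma z+\sum_{m\ge0}\gamma_mz^{-m},\qquad \gamma>0.
\end{equation}
It extends continuously to the unit circle, which it maps onto $\partial\Omega$. Its coefficients are real and bounded. There is a unique $\rho=\rho(\Omega)\in(0,1)$ with $\phi(1/\rho)=0$. This number is the asymptotic convergence factor of $\Omega$ (see \cite{driscoll}):
$$\rho=\lim_{d\to\infty}\Big(\min_{\deg\pi\le d,\ \pi(0)=1}\ \max_{z\in\Omega}|\pi(z)|\Big)^{1/d}.$$
By symmetry, real polynomials suffice. For example, the disk $|z-1|\le\rho$ has factor $\rho$.

We measure the quality of a preconditioner by the condition
\begin{equation}\label{fov}
F(\A\M^{-1},\ran(\A))\subseteq\Omega.
\end{equation}
Crouzeix and Palencia \cite{crouzeix} proved that $\|\pi(\m B)\|\le(1+\sqrt2)\max_{F(\m B)}|\pi|$ for every square matrix $\m B$ and every polynomial $\pi$. Apply this to the restriction of $\A\M^{-1}$ to its invariant subspace $\ran(\A)$. For each $\rho_0>\rho$ we obtain an integer $d\geq1$ and a real polynomial $\pi$, depending only on $\Omega$ and $\rho_0$, such that \eqref{fov} implies
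\begin{equation}\label{ideal}
\deg\pi\le d,\qquad \pi(0)=1,\qquad \|\pi(\A\M^{-1})\m v\|\le\rho_0^d\|\m v\|\quad\mbox{for all }\m v\in\ran(\A).
\end{equation}

\subsection{A GMRES bound with exceptional directions}

Finitely many outlying eigenvalues delay GMRES without changing its rate \cite{campbell}. We need a version of this fact in terms of norms. Its proof adapts the determinant argument of Moret \cite{moret}.

\begin{lemma}\label{outl}
Let $\m T$ be a nonsingular operator on a finite-dimensional Euclidean space, and let $0<t<1$. If $\|(\I-\m T)\m v\|\le t\|\m v\|$ on a subspace of codimension at most $m$, then for all $\m s$ and all $k\ge0$,
$$\min_{\deg\pi\le k,\ \pi(0)=1}\|\pi(\m T)\m s\|\le(1+\|\m T^{-1}\|)^m\,t^{k-m}\|\m s\|.$$
\end{lemma}
\begin{proof}
The bound is trivial for $k\le m$. Let $k>m$ and $\m K=\mat{\m s&\m T\m s&\cdots&\m T^{k-1}\m s}$. If the columns of $\m K$ are dependent, the minimum is zero because $\m T$ is nonsingular. Otherwise, put $\m B=\I-(1-t^2)\m T^{-1}$. By column operations, the minimum equals
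$$\frac{\vol\mat{\m s&\m T\m K}}{\vol(\m T\m K)}=\frac{\vol\mat{\m s&\m B\m T\m K}}{\vol(\m T\m K)}\le\|\m s\|\frac{\vol(\m B\m T\m K)}{\vol(\m T\m K)}.$$
Expanding the squares gives
$$\|\m B\m T\m v\|^2-t^2\|\m T\m v\|^2=(1-t^2)\big(\|(\I-\m T)\m v\|^2-t^2\|\m v\|^2\big).$$
Hence at most $m$ singular values of $\m B$ exceed $t$, and none exceeds $1+\|\m T^{-1}\|$.
\end{proof}

\subsection{Problem classes and methods}\label{classes}

Fix $\Omega$ and $\Gamma$. Consider the pairs $(\A,\M)$ of all orders $n$ such that $\M$ is nonsingular, \eqref{norms} and \eqref{fov} hold, and $\A$ has nullity $\nu$. Let $\mathcal R_\nu$ consist of those with range-symmetric $\A$, and let $\mathcal D_{\alpha,\nu}$ consist of those with $\ind(\A)=\alpha$.

A {\it deterministic transpose-free method} is given $\m b$, all entries of $\M$, and the parameters of the class. It chooses vectors $\m v$ adaptively, receives the products $\A\m v$, and finally returns a vector $\m x$. Only these products are counted. All other computation is free, and the vectors need not lie in any Krylov subspace. For a class $\mathcal C$, define
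$$E_k(\mathcal C)=\inf\ \sup_{(\A,\M)\in\mathcal C,\ \|\m b\|=1}\|\m x-\AD\m b\|,$$
where the infimum is over all such methods that use at most $k$ products. The methods of section 3 use $\M$ only through solves, about one for each product with $\A$.

\section{Preconditioned GMRES-type methods for singular linear systems}

\subsection{GMRES on a consistent block system}

Let $\alpha\ge\max\{1,\ind(\A)\}$, $p=2\alpha+1$, and $\sigma>0$. Define the $p\times p$ block matrices
$$\hA=\mat{\A&&&\\-\sigma\I&\A&&\\&\ddots&\ddots&\\&&-\sigma\I&\A},\qquad
\hM=\mat{\M&&&\sigma\I\\&\M&&\\&&\ddots&\\&&&\M},$$
and let $\hb$ have $\m b$ as its middle block and zeros elsewhere. For range-symmetric $\A$ we take $p=3$. The system $\hA\m u=\hb$ is then
$$\A\m u_1=\m 0,\qquad \A\m u_2-\sigma\m u_1=\m b,\qquad \A\m u_3=\sigma\m u_2.$$
The first two equations make $\m u_2$ a least squares solution of \eqref{lin}, and the third puts it in $\ran(\A)$.

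\begin{table}[H]
\centering
\begin{tabular}{l}
\toprule
{\bf Algorithm 1}. Preconditioned GMRES for $\AD\m b$\\
\midrule
{\bf Require}: $\A$, $\m b$, nonsingular $\M$, an integer $\alpha\ge\max\{1,\ind(\A)\}$, and $\sigma>0$\\[2pt]
1: Apply $k$ steps of GMRES to $\hA\hM^{-1}\m f=\hb$, starting from zero, to obtain $\m f^{(k)}$.\\[2pt]
2: Return the middle block $\m x_k$ of $\hM^{-1}\m f^{(k)}$.\\
\bottomrule
\end{tabular}
\end{table}

Each step takes $p$ products with $\A$ and $p$ solves with $\M$. We denote the residual by $\m s^{(k)}=\hb-\hA\hM^{-1}\m f^{(k)}$. The corner block of $\hM$ is essential. Without it, GMRES breaks down already for $\A=0$ and $\M=\m b=1$.

\begin{theorem}\label{term}
Let $\alpha\ge\max\{1,\ind(\A)\}$, let $\M$ be nonsingular, and let $\sigma>0$. Then $\hb\in\ran(\hA)$, and the restriction $\m T$ of $\hA\hM^{-1}$ to $\ran(\hA)$ is nonsingular. If \eqref{norms} holds, then
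\begin{equation}\label{errres}
\|\m T^{-1}\|\le c,\qquad \|\AD\m b-\m x_k\|\le c\,\|\m s^{(k)}\|,
\end{equation}
where $c$ depends only on $\alpha$, $\Gamma$, and $\sigma$. In particular, Algorithm 1 determines $\AD\m b$ without breakdown in at most $pn$ steps. If $\A$ is range-symmetric, $\alpha=1$, and $\sigma\|\A^\dag\|\le1$, then
\begin{equation}\label{stop}
\|\A^\dag\m b-\m x_k\|\le\sqrt2\,\sigma^{-1}\|\m s^{(k)}\|.
\end{equation}
\end{theorem}
\begin{proof}
Substitution shows that $\hA\m u=\hb$ is solved by
$$\m u_i=-\sigma^{i-\alpha-1}\A^{\alpha-i}\m Q\m b\quad(i\le\alpha),\qquad \m u_i=\sigma^{i-\alpha-1}(\AD)^{i-\alpha}\m b\quad(i>\alpha).$$
The middle block of this solution is $\AD\m b$.

Now let $\m u$ be arbitrary and $\m s=\hA\m u$, so that $\A\m u_i-\sigma\m u_{i-1}=\m s_i$ with $\m u_0=\m 0$. Forward and backward substitution give, for $0\le i\le p$,
\begin{align}
(\I-\m Q)\m u_i&=\sum_{j=1}^i\sigma^{i-j}(\AD)^{i-j+1}\m s_j,\label{fwd}\\
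\m Q\m u_i&=\sigma^{i-p}\A^{p-i}\m Q\m u_p-\sum_{j=i+1}^p\sigma^{i-j}\A^{j-i-1}\m Q\m s_j.\label{bwd}
\end{align}
For $i\le\alpha+1$ the term containing $\m u_p$ vanishes. Hence $\m u_1,\dots,\m u_{\alpha+1}$ are $O(\|\m s\|)$, with constants that depend only on $\alpha$, $\Gamma$, and $\sigma$. Applied to the difference between the solution above and $\hM^{-1}\m f^{(k)}$, this proves the second bound in \eqref{errres}.

The case $i=0$ of \eqref{bwd} shows that every $\m f\in\ran(\hA)$ satisfies $\sum_{j=1}^\alpha\sigma^{1-j}\A^{j-1}\m Q\m f_j=\m 0$. For such an $\m f$, take $\m u=\hM^{-1}\m f$, so that $\m s=\m T\m f$. Since $\m f_1=\M\m u_1+\sigma\m u_p$ and $\m f_j=\M\m u_j$ for $j>1$, we get
$$\sigma\m Q\m u_p=-\sum_{j=1}^\alpha\sigma^{1-j}\A^{j-1}\m Q\M\m u_j=O(\|\m s\|).$$
By \eqref{fwd} and \eqref{bwd}, all blocks of $\m u$ are now $O(\|\m s\|)$. Thus $\|\m f\|\le c\|\m T\m f\|$. The Krylov subspaces of Algorithm 1 lie in $\ran(\hA)$, so it is GMRES for the nonsingular operator $\m T$, and it terminates with zero residual.

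For range-symmetric $\A$ and $\alpha=1$, equations \eqref{fwd} and \eqref{bwd} give
$$\A^\dag\m b-\m x_k=\sigma(\A^\dag)^2\m s^{(k)}_1+\A^\dag\m s^{(k)}_2-\sigma^{-1}\m Q\m s^{(k)}_3.$$
The last term is orthogonal to the other two, and \eqref{stop} follows.
\end{proof}

GMRES computes $\|\m s^{(k)}\|$ at every step. Hence \eqref{stop} gives a stopping criterion whenever an upper bound on $\|\A^\dag\|$ is known.

\subsection{Convergence rate}

\begin{lemma}\label{poly}
Assume \eqref{norms} and \eqref{ideal}, and let $\rho_0<\rho_2<1$. There are a real polynomial $q$ of degree less than $d$ and a constant $c$, depending only on $\pi,d,\rho_0,\rho_2,\Gamma$, such that $q(\A\M^{-1})$ is nonsingular, $\|q(\A\M^{-1})^{\pm1}\|\le c$, and $\m S=\M^{-1}q(\A\M^{-1})$ satisfies
$$\|(\I-\A\m S)\m v\|\le\rho_2^d\|\m v\|\quad\mbox{for all }\m v\in\ran(\A).$$
\end{lemma}
\begin{proof}
Choose $\delta$ with $|\delta|\Gamma^2\le\rho_2^d-\rho_0^d$ and $\pi'(0)+\delta\ne0$, and define $q$ by $1-zq(z)=\pi(z)+\delta z$. This gives the last inequality and $q(0)\ne0$. Let $\m B$ be the restriction of $\A\M^{-1}$ to $\ran(\A)$. With respect to $\ran(\A)\oplus\ran(\A)^\perp$, the matrix $q(\A\M^{-1})$ is block triangular, has bounded norm, and has diagonal blocks $q(\m B)$ and $q(0)\I$. Since $\|\I-\m Bq(\m B)\|\le\rho_2^d$, we have $\|q(\m B)^{-1}\|\le\Gamma^2/(1-\rho_2^d)$. The bound on the inverse follows.
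\end{proof}

\begin{theorem}\label{conv}
Let $\alpha\ge\max\{1,\ind(\A)\}$, assume \eqref{norms} and \eqref{ideal}, and let $\rho_0<\rho_1<1$. There is $\sigma_0>0$, depending only on $\pi,d,\rho_0,\rho_1,\alpha,\Gamma$, such that for $0<\sigma\le\sigma_0$ the iterates of Algorithm 1 satisfy
$$\|\AD\m b-\m x_k\|\le c^{\nu+1}\rho_1^k\|\m b\|,\qquad k\ge0.$$
The constant $c$ depends only on the same quantities and on $\sigma$.
\end{theorem}
\begin{proof}
Take $q$ from Lemma \ref{poly} with $\rho_2=(\rho_0+\rho_1)/2$, and put $\m H=\hA\hM^{-1}$. Since $\hM^{-1}=\I_p\otimes\M^{-1}-\sigma\m e_1\m e_p^\top\otimes\M^{-2}$, we have $\m H=\I_p\otimes\A\M^{-1}+O(\sigma)$. For small $\sigma$, therefore, $q(\m H)$ has a bounded inverse and
$$\|(\I-\m Hq(\m H))\m f\|\le\rho_1^d\|\m f\|\quad\mbox{for all }\m f\in\ran(\A)\times\dots\times\ran(\A).$$
The vectors of this form that lie in $\ran(\hA)$ make up a subspace of codimension at most $p\nu$ in $\ran(\hA)$. By Theorem \ref{term}, the operator $\m T_1=\m Tq(\m T)$ on $\ran(\hA)$ has a bounded inverse. A residual polynomial of degree $j$ in $\m T_1$ is a residual polynomial of degree at most $jd$ in $\m T$. Lemma \ref{outl} for $\m T_1$, with $t=\rho_1^d$, now gives
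$$\|\m s^{(k)}\|\le(1+\|\m T_1^{-1}\|)^{p\nu}\rho_1^{d(\lfloor k/d\rfloor-p\nu)}\|\m b\|.$$
The result follows from \eqref{errres}.
\end{proof}

\subsection{A preconditioned lifting strategy for nullity one}

For a range-symmetric matrix of nullity one, we can save one solve. As in \cite{liu,du}, we subtract a projection onto a single vector. Here that vector is a preconditioned residual. Some care is needed when $\m b$ is nearly consistent, because the residual then reveals the null vector late.

\begin{theorem}\label{lift}
For every $\Omega$ and $\Gamma$, we have $\limsup_{k\to\infty}E_k(\mathcal R_1)^{1/k}\le\rho^{1/2}$.
\end{theorem}
\begin{proof}
Fix $\rho<\rho_0<\rho_2<1$, take $\m S$ from Lemma \ref{poly}, and put $\m E=\I-\A\m S$ and $t=\rho_2^d$. A product with $\m E$ or $\m S$ costs at most $d$ products with $\A$. We have $\m Q\m E=\m Q$ and
$$\m E^j-\m E^{j+1}=\A\m S\m E^j=\m E^j\A\m S=O(t^j).$$
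Hence the powers of $\m E$ are bounded, and $\m E^{j+m}=\m E^j+O(t^j)$ uniformly in $m\geq0$. Let $\m P_{\m z}$ be the orthogonal projector onto $\spa\{\m z\}$. Because $\m Q$ is an orthogonal projector of rank one,
\begin{equation}\label{angle}
\|\m z\|\,\|\m P_{\m z}-\m Q\|=\dist(\m z,\nul(\A))\le\Gamma\|\A\m z\|.
\end{equation}
For any $\m f$, take $\m z=\m S\m E^j\m f$. Then $\|\m E^j\m f\|=O(\|\m z\|)$, so \eqref{angle} gives
\begin{equation}\label{probe}
\m P_{\m z}\m E^j\m f=\m Q\m f+O(t^j\|\m f\|).
\end{equation}

Let $\|\m b\|=1$ and let $j$ be large. Compute $\m h=\m E^j\m b$ and $\m x'=\m S\sum_{i=0}^{j-1}\m E^i\m b$. Then $\A\m x'=\m b-\m h$ and $\m x'=O(j)$.

Suppose first that $\|\m h\|\le jt^j$. Then $(\I-\m Q)\m x'=\A^\dag\m b+O(jt^j)$. Use \eqref{probe} with $\m f=\m x'$ to approximate $\m Q\m x'$, and subtract the result from $\m x'$. The error is $O(jt^j)$.

Otherwise, let $m$ be the largest integer with $t^m\ge\min\{\|\m h\|,1\}$. Then $0\le m<j$, $\|\m h\|>t^{m+1}$, and $\m h=O(t^m)$. By \eqref{probe} with $\m f=\m b$, the vector $\m g=\m h-\m P_{\m S\m h}\m h$ equals $(\I-\m Q)\m h+O(t^j)$. Hence $\m x''=\m x'+\m S\sum_{i=0}^{j-m-1}\m E^i\m g$ satisfies $\m x''=O(j)$ and
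$$\A\m x''=\m b-\m h+\m g-\m E^{j-m}\m g=(\I-\m Q)\m b+O(t^j).$$
Next compute $\m z=\m S\m E^m\m h$. For large $j$ we have $\|\m E^m\m h\|\ge\|\m h\|-O(t^j)\ge t^{m+1}/2$, while $\A\m z=O(t^{j+m})$. By \eqref{angle}, $\m P_{\m z}=\m Q+O(t^j)$. The lifted vector $\m x''-\m P_{\m z}\m x''$ is therefore $\A^\dag\m b+O(jt^j)$.

Each case uses $2jd+O(d)$ products with $\A$, and all constants are uniform on $\mathcal R_1$. Letting $j\to\infty$ and then $\rho_2\to\rho$ completes the proof.
\end{proof}

If $\M=\I$, then $\m Q\m x'=jq(0)\m Q\m b$ and $\m h=\m Q\m b+O(t^j)$, so $\m x'-jq(0)\m h=\A^\dag\m b+O(jt^j)$. This holds for range-symmetric matrices of any nullity. Without a preconditioner, then, one solve suffices.

\section{Optimal convergence factors}

\begin{theorem}\label{main}
Let $\Omega$ be a compact convex subset of the open right half-plane, symmetric about the real axis and with nonempty interior. Let $\rho=\rho(\Omega)$ and $\alpha\ge1$. There is $\Gamma_0=\Gamma_0(\Omega,\alpha)$ such that for every $\Gamma\ge\Gamma_0$ the minimal worst-case errors of deterministic transpose-free methods satisfy
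\begin{align}
\lim_{k\to\infty}E_k(\mathcal R_\nu)^{1/k}&=\rho^{1/\min\{\nu+1,\,3\}}&&\mbox{for every }\nu\ge0,\label{mainR}\\
\lim_{k\to\infty}E_k(\mathcal D_{\alpha,\nu})^{1/k}&=\rho^{1/(2\alpha+1)}&&\mbox{for every }\nu\ge1.\label{mainD}
\end{align}
\end{theorem}

The upper bounds follow from \eqref{ideal} for $\mathcal R_0$ and from Theorem \ref{lift} for $\mathcal R_1$. In the other cases they follow from Theorem \ref{conv}, since a step of Algorithm 1 takes $2\alpha+1$ products and $\rho_1$ can be arbitrarily close to $\rho$.

The lower bounds rest on a volume argument. We first construct a family of vectors whose volume, modulo the span of any $k$ queries, is at least about $\rho^k$. We then show that a method with error $\eps$ must reduce such a volume to $O(\eps^p)$, where $p$ is the claimed number of solves. Some of the factors $\eps$ come from the returned vector. The others arise because the method must exclude all other matrices that fit the products it has seen.

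\subsection{A resisting strategy}

Fix a real interior point $\lambda$ of $\Omega$. For $0<\tau<1$, the set $\Omega_0=\lambda+\tau(\Omega-\lambda)$ lies in the interior of $\Omega$. Its conformal map is $\lambda+\tau(\phi-\lambda)$, so $r=\rho(\Omega_0)$ tends to $\rho$ as $\tau\to1$. It is therefore enough to prove the lower bounds with $r$ in place of $\rho$. From now on, $\phi$, $\gamma$, and $\gamma_m$ in \eqref{conf} refer to $\Omega_0$. Constants may depend on $\Omega$, $\Omega_0$, and $p$, but not on $k$ or on the method.

\begin{lemma}\label{resist}
Let $p\ge3$, let $k$ be sufficiently large, and let $N=13p^3k$. There are a permutation matrix $\m P\in\R^{N\times N}$, orthonormal vectors $\m a_1,\m a_2\in\R^N$, and a rule that answers any $k$ adaptively chosen queries $\m u_1,\dots,\m u_k\in\R^N$ and then produces a nonsingular matrix $\m C$. With
$$\cU=\spa\{\m u_1,\dots,\m u_k\},\qquad \m f_{ij}=\m C^{-j}\m a_i\quad(i=1,2,\ \ 1\le j\le p),$$
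the following statements hold.
\begin{itemize}
\item[(i)] The answer to $\m u_l$ consists of $\m C\m u_l$ and the two numbers $\m f_{i1}^\top\m C\m u_l$.
\item[(ii)] Every point of $F(\m C\m P^{-1})$ is within $O(kr^k)$ of $\Omega_0$.
\item[(iii)] The vectors $\m f_{ij}$ are mutually orthogonal, and $\m f_{11},\m f_{21}$ are orthogonal to $\m a_1,\m a_2$.
\item[(iv)] Every subfamily of the $\m f_{ij}$ has $\vol_{\cU}\ge cr^k$, where $c>0$ is a constant.
\end{itemize}
\end{lemma}

The proof uses a Toeplitz-type matrix whose symbol is the conformal map, as in the theory of Faber polynomials (compare \cite{eiermann}). The operator Poisson kernel in Step 2 and the identity behind \eqref{defect} are standard in the theory of contractions \cite{nagy}.

\begin{proof}
Split $\R^N$ into coordinate blocks $\cH_0,\dots,\cH_{p-1}$ of dimension $13p^2k$. Let $\m P^{-1}$ be the cyclic block shift that takes $\cH_h$ to $\cH_{h+1}$, so that $\m P^p=\I$. Choose orthonormal $\m a_1,\m a_2\in\cH_0$.

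{\it Step 1: a partial isometry}. We build two orthonormal sequences $\m v_1,\m v_2,\dots$ and $\m w_1,\m w_2,\dots$. Suppose that $l$ pairs have been chosen. Let $\mathcal S_l$ be the smallest $\m P$-invariant subspace that contains these pairs, $\m a_1$, and $\m a_2$. To {\it register} a vector, do nothing if it lies in $\spa\{\m v_1,\dots,\m v_l\}$. Otherwise, let $\m v_{l+1}$ be its normalized component orthogonal to that span, and choose a unit vector $\m w_{l+1}\in\cH_0$ orthogonal to $\mathcal S_l$ and to $\m v_{l+1}$. We will register at most $(4p+1)k$ vectors. Since $\dim\mathcal S_l\le2p(l+1)$, there is always room in $\cH_0$.

Let $\m Z=\sum_l\m w_l\m v_l^\top$, summed over all pairs that are eventually chosen. Then $\|\m Z\|\le1$, and $\m Z^\top\m Z$ fixes every registered vector. The matrix $\m Z$ is nilpotent, because $\m v_m^\top\m w_l=0$ for $m\le l$. Once $l$ pairs have been chosen, we know $\m Z$ on $\spa\{\m v_1,\dots,\m v_l\}$. We also know $\m Z^\top$ on $\mathcal S_l$, because all later $\m w_m$ are orthogonal to $\mathcal S_l$. Moreover, $\m Z^\top\mathcal S_l\subseteq\mathcal S_l$.

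{\it Step 2: the answers}. Define the finite sum
$$\m B_0=-\gamma\m Z+\sum_{m\ge0}\gamma_m(\m Z^\top)^m.$$
The matrix function
$$(\I-e^{-{\rm i}\theta}\m Z)^{-1}(\I-\m Z\m Z^\top)(\I-e^{{\rm i}\theta}\m Z^\top)^{-1}=\I+\sum_{m\ge1}\big(e^{-{\rm i}m\theta}\m Z^m+e^{{\rm i}m\theta}(\m Z^\top)^m\big)$$
is positive semidefinite and has mean $\I$ over $[0,2\pi]$. The mean of its product with $\phi(e^{{\rm i}\theta})$ is $\m B_0$. Since $\Omega_0$ is convex, $F(\m B_0)\subseteq\Omega_0$.

Put $\beta=\gamma/r$. On receiving a query $\m u$, register $\m P\m u$ and return
\begin{equation}\label{answer}
\m B_0\m P\m u\qquad\mbox{and}\qquad \beta^{-1}\sum_{h=0}^{2k-1}r^h\m a_i^\top(\m Z^\top)^h\m P\m B_0\m P\m u\quad(i=1,2).
\end{equation}
By Step 1, these quantities do not depend on later choices. After the $k$ queries, collect the $\m v_l$ and $\m w_l$ chosen so far in matrices $\m V$ and $\m W$. Then $\ran(\m V)=\m P\cU$. The matrix $\m L=\m V^\top\m W$ is strictly lower triangular, of order at most $k$, and $\m V^\top\m Z=\m L\m V^\top$.

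{\it Step 3: the hard vectors}. For $i=1,2$, start with $\m g_{i1}=\m a_i$. For $j=1,\dots,p$, register $\m g_{ij},\m Z\m g_{ij},\dots,\m Z^{2k-1}\m g_{ij}$ in turn, and set
$$\m y_{ij}=\sum_{h=0}^{2k-1}r^h\m Z^h\m g_{ij},\qquad \m g_{i,j+1}=\m P^{-1}\m y_{ij}.$$
This completes $\m Z$. Since $\m y_{ij}\in\m g_{ij}+\cH_0$, induction gives $\m g_{ij}\in\cH_1\oplus\dots\oplus\cH_{j-1}$ for $2\le j\le p$. Also, $\m a_i$ is orthogonal to all $\m w_l$. Thus, for $j\le p$,
\begin{equation}\label{shift}
\m Z^\top\m g_{ij}=\m 0,\qquad \m Z^\top\m Z^h\m g_{ij}=\m Z^{h-1}\m g_{ij}\quad(1\le h\le2k).
\end{equation}
Let $\m G$ and $\m Y$ have the $2p$ columns $\m g_{ij}$ and $\m y_{ij}$, $j\le p$. By \eqref{shift},
$$\m Y^\top\m Y=\kappa\,\m G^\top\m G,\qquad \kappa=\frac{1-r^{4k}}{1-r^2}\ge1.$$
If $j,j'>1$, it follows that $\m g_{ij}^\top\m g_{i'j'}=\kappa\,\m g_{i,j-1}^\top\m g_{i',j'-1}$. If exactly one of $j,j'$ equals $1$, this inner product is zero. Hence the columns of $\m G$ are orthogonal, with $\|\m g_{ij}\|^2=\kappa^{j-1}$. The columns of $\m Y$ are then orthogonal and bounded as well.

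For corresponding columns $\m g$ and $\m y$, we have $\m Z\m y=(\m y-\m g)/r+O(r^{2k})$. By \eqref{shift}, we also have $(\m Z^\top)^m\m y=r^m\m y+O(r^{\max\{m,2k\}})$. The $\gamma_m$ are bounded and $\phi(1/r)=0$, so
\begin{equation}\label{almost}
\m B_0\m Y=\phi(1/r)\m Y+\beta\m G+O(kr^{2k})=\beta\m G+O(kr^{2k}).
\end{equation}

{\it Step 4: the volume}. Write $\m G=\m G_0\m D$, where $\m G_0$ has orthonormal columns and $\m D\succeq\I$ is diagonal. Put
$$\m X=\m V^\top\m G_0,\qquad \m X_1=(\I-r\m L)^{-1}\m X,\qquad \m Y_\perp=(\I-\m V\m V^\top)\m Y.$$
From $\m V^\top\m Z=\m L\m V^\top$ and $\m L^{2k}=\m 0$ we get $\m V^\top\m Y=\m X_1\m D$. Hence $\m Y_\perp^\top\m Y_\perp=\m D(\kappa\I-\m X_1^\top\m X_1)\m D$. The middle factor is positive semidefinite, bounded, and of order $2p$. Therefore
\begin{align*}
\vol(\m Y_\perp)^2&\ge\det\big((1-r^2)(\kappa\I-\m X_1^\top\m X_1)\big)=\det\big(\I-(1-r^2)\m X_1^\top\m X_1\big)+O(r^{4k})\\
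&=\det\big((\I-r\m L)(\I-r\m L)^\top-(1-r^2)\m X\m X^\top\big)+O(r^{4k}),
\end{align*}
where we used Sylvester's determinant identity and $\det(\I-r\m L)=1$. By \eqref{shift}, $\mat{\m G_0&\m W}$ has orthonormal columns, so $\m X\m X^\top\preceq\I-\m L\m L^\top$. Consequently,
\begin{equation}\label{defect}
(\I-r\m L)(\I-r\m L)^\top-(1-r^2)\m X\m X^\top\succeq(\m L-r\I)(\m L-r\I)^\top.
\end{equation}
The right side has determinant at least $r^{2k}$. For large $k$ we conclude that $\vol(\m Y_\perp)\ge r^k/2$. Since $\m Y_\perp$ is bounded, we also have $\|\m Y_\perp^\dag\|=O(r^{-k})$.

{\it Step 5: the matrix}. Define
$$\m B=\m B_0-(\m B_0\m Y-\beta\m G)\m Y_\perp^\dag,\qquad \m C=\m B\m P.$$
By \eqref{almost}, $\|\m B-\m B_0\|=O(kr^k)$. This proves (ii), and shows that $\m C$ is nonsingular for large $k$. From $\m Y_\perp^\dag\m V=\m 0$ and $\m Y_\perp^\dag\m Y=\I$ we get $\m B\m V=\m B_0\m V$ and $\m B\m Y=\beta\m G$. Hence $\m C\m u=\m B_0\m P\m u$ on $\cU$, and
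$$\m f_{ij}=\beta^{-j}\m P^{-1}\m y_{ij}.$$
Comparison with \eqref{answer} proves (i). Statement (iii) follows from Step 3 and $\m f_{i1}\in\cH_1$. Step 4 proves (iv) for the whole family. Since the vectors are bounded, \eqref{voldist} extends it to subfamilies.
\end{proof}

By (ii) and \eqref{fovnorm}, for large $k$ the norms of $\m C$, $\m C^{-1}$, and the $\m f_{ij}$ are bounded in terms of $\Omega$ and $p$ alone. This is why $\Gamma_0$ will not depend on $\Omega_0$.

We will also use the following observation. Let $\A_0$ and $\M^{-1}$ be bounded, let $\A=\A_0+O(\eta)$, and let $\ran(\A)=\m X\ran(\A_0)$ with $\m X=\I+O(\eta)$. Each unit vector in the complexified range of $\A$ is then within $O(\eta)$ of one in the complexified range of $\A_0$. Hence
\begin{equation}\label{pert}
\mbox{every point of }F(\A\M^{-1},\ran(\A))\mbox{ is within }O(\eta)\mbox{ of }F(\A_0\M^{-1},\ran(\A_0)).
\end{equation}
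Below, $\eta>0$ is a sufficiently small constant, independent of $k$ and of the method. The constants in $O(\eps)$ may depend on it.

\subsection{Proof of the lower bound for range-symmetric systems}

Consider a method that uses at most $k-2$ products and has worst-case error $\eps$ on $\mathcal R_\nu$. We use Lemma \ref{resist} with $p=3$, adding zero queries if necessary. For $\nu=0$, take $\A=\m C$, $\M=\m P$, and $\m b=\m a_1$, and treat the returned vector as one more query. Then $\eps\ge\dist(\m f_{11},\cU)\ge cr^k$. The case $\nu>2$ reduces to $\nu=2$ by appending a zero block to $\A$ and an identity block to $\M$.

Let $\m F=\m f_{11}$ if $\nu=1$, and $\m F=\mat{\m f_{11}&\m f_{21}}$ if $\nu=2$. In $\R^{N+\nu}$, define
\begin{equation}\label{epinst}
\m K=\mat{\I\\\eta\m F^\top},\qquad \A=\m K\m C\m K^\top,\qquad \M=\diag(\m P,\I_\nu),\qquad \m b=(\m 0,\m e_1).
\end{equation}
Both $\A$ and $\A^\top$ have range $\ran(\m K)$. The nullity is $\nu$, and $\|\A^\dag\|\le\|\m C^{-1}\|$. Applying \eqref{pert} with $\A_0=\diag(\m C,\m 0)$ shows that $(\A,\M)\in\mathcal R_\nu$.

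The data $\M$ and $\m b$ are fixed in advance, and
\begin{equation}\label{epprod}
\A\mat{\m u\\\boldsymbol\xi}=\mat{\m y\\\eta\m F^\top\m y},\qquad \m y=\m C\m u+\eta\sum_{i=1}^\nu\xi_i\m a_i.
\end{equation}
By (i) and (iii), each product can be supplied, at the time it is requested, from the single query $\m u$. When the method returns $\m x$, we use the last two queries on the first blocks of $\m x$ and $\A\m x$.

The columns of $\m F$ are orthogonal, so they are eigenvectors of $\m K^\top\m K=\I+\eta^2\m F\m F^\top$. Put $\mu=(1+\eta^2\|\m f_{11}\|^2)^{-1}$. From $\A^\dag=\m K(\m K^\top\m K)^{-1}\m C^{-1}(\m K^\top\m K)^{-1}\m K^\top$ and $\m C^{-1}\m f_{11}=\m f_{12}$ we get
\begin{equation}\label{epsol}
\A^\dag\m b=\eta\mu\,\m K(\m K^\top\m K)^{-1}\m f_{12}.
\end{equation}
Since $\m F^\top\m f_{12}=\m 0$, this gives $\A^\dag\m b=\eta\mu(\m f_{12},\m 0)$ and $\A\A^\dag\m b=\eta\mu\m K\m f_{11}$. The first blocks of $\m x$ and $\A\m x$ lie in $\cU$, and $\|\m x-\A^\dag\m b\|\le\eps$. Therefore
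\begin{equation}\label{two}
\dist(\m f_{11},\cU)=O(\eps),\qquad \dist(\m f_{12},\cU)=O(\eps).
\end{equation}
By (iv), $r^k=O(\eps^2)$. This is the required bound for $\nu=1$.

For $\nu=2$ we find a third factor $\eps$. Put
$$\cU_1=\cU+\spa\{\m f_{11},\m f_{12}\},\qquad \cU_2=\cU_1+\spa\{\m f_{21}\},$$
$$d_1=\dist(\m f_{21},\cU_1),\qquad d_2=\dist(\m f_{12},\m C\cU_2).$$
We have $\dist(\m f_{13},\cU_2)\le\|\m C^{-1}\|d_2$. Statement (iv) for $\m f_{11},\m f_{12},\m f_{21},\m f_{13}$, together with \eqref{voldist} and \eqref{two}, yields
\begin{equation}\label{four}
r^k=O(\eps^2d_1d_2).
\end{equation}
Choose unit vectors $\m h\perp\cU_1$ and $\m z\perp\m C\cU_2$ with $\m h^\top\m f_{21}=d_1$ and $\m z^\top\m f_{12}=d_2$. Note that
$$\m C\cU_2=\m C\cU+\spa\{\m a_1,\m a_2,\m f_{11}\}.$$
Define
$$\m f'=\m f_{21}+\eta d_1\m z,\qquad \m F'=\mat{\m f_{11}&\m f'},\qquad \m C'=\m C-\frac{\eta}{1+\eta\m h^\top\m z}\m C\m z\m h^\top,$$
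and form $\m K'$ and $\A'$ from $\m F'$ and $\m C'$ as in \eqref{epinst}. Since $\m C'=\m C+O(\eta)$, we again have $(\A',\M)\in\mathcal R_2$.

The matrices $\m C'$ and $\m C$ agree on $\cU_1$. Also $\m h^\top\m f'=d_1(1+\eta\m h^\top\m z)$, which gives $\m C'\m f'=\m a_2$. Thus $\m C'\m F'=\m C\m F$, and the vector $\m y$ in \eqref{epprod} is unchanged for every requested product. So is $\m F^\top\m y$, because $\m y\in\m C\cU_2$ is orthogonal to $\m z$. The method therefore returns the same $\m x$ for $\A'$ as for $\A$, and
$$\|(\A')^\dag\m b-\A^\dag\m b\|\le2\eps.$$
The columns of $\m F'$ are still orthogonal, because $\m z\perp\m f_{11}$, and we still have $\m C'\m f_{12}=\m f_{11}$. Hence \eqref{epsol} holds for $\A'$ and $\m K'$. The last entry of $(\A')^\dag\m b$ is then
$$\frac{\eta^2\mu\,(\m f')^\top\m f_{12}}{1+\eta^2\|\m f'\|^2}=\frac{\eta^3\mu\,d_1d_2}{1+\eta^2\|\m f'\|^2},$$
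whereas that of $\A^\dag\m b$ is zero. Thus $d_1d_2=O(\eps)$, and \eqref{four} gives $r^k=O(\eps^3)$. This completes the proof of \eqref{mainR}. \qed

\subsection{Proof of the lower bound for arbitrary index}

As before, zero blocks can be appended, so we may take $\nu=1$. Consider a method that uses at most $k-\alpha-1$ products and has worst-case error $\eps$ on $\mathcal D_{\alpha,1}$. Use Lemma \ref{resist} with $p=2\alpha+1$, and write $\m f_j=\m f_{1j}$. In $\R^\alpha$, let $\m J$ be the nilpotent Jordan block with $\m J\m e_j=\m e_{j-1}$ for $j>1$, and let $\m R$ be the cyclic shift with $\m R\m e_j=\m e_{j+1}$ for $j<\alpha$. Define
$$\A=\mat{\m C&-\m a_1\m e_1^\top\\\m 0&\m J},\qquad \M^{-1}=\diag(\m P^{-1},\lambda\m R),\qquad \m b=(\m 0,-\m e_\alpha).$$
The vectors $\m n_j=(\m f_j,\m e_j)$, $1\le j\le\alpha$, satisfy $\A\m n_1=\m 0$ and $\A\m n_j=\m n_{j-1}$ for $j>1$. On $\R^N\times\{\m 0\}$, the matrix $\A$ acts as $\m C$. Hence $\A$ has index $\alpha$ and nullity one, and $\AD$ is bounded. On $\ran(\A)=\R^N\times\spa\{\m e_1,\dots,\m e_{\alpha-1}\}$, the matrix $\A\M^{-1}$ acts as $\diag(\m C\m P^{-1},\lambda\I)$. Its field of values there is within $O(kr^k)$ of $\Omega_0$, so $(\A,\M)\in\mathcal D_{\alpha,1}$.

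Each product with $\A$ takes one query. When the method returns $\m x$, we use the last $\alpha+1$ queries on the first blocks of $\m x,\A\m x,\dots,\A^\alpha\m x$. Since $\m b=(\m f_\alpha,\m 0)-\m n_\alpha$, we have $\A^j\AD\m b=(\m f_{\alpha+1-j},\m 0)$ for $0\le j\le\alpha$. Therefore
\begin{equation}\label{first}
\dist(\m f_j,\cU)=O(\eps),\qquad 1\le j\le\alpha+1.
\end{equation}

Let $\cU_1=\cU+\spa\{\m f_1,\dots,\m f_{\alpha+1}\}$ and
$$\mathcal L=\{(\m C\m y_1,\ \m C\m y_2-\m y_1,\ \dots,\ \m C\m y_\alpha-\m y_{\alpha-1}):\ \m y_1,\dots,\m y_\alpha\in\cU_1\}.$$
Take any $(\m q_1,\dots,\m q_\alpha)\perp\mathcal L$ of norm at most one, and put $\m q_{\alpha+1}=\m 0$. Orthogonality to $\mathcal L$ means that
$$\m q_j^\top\m C\m u=\m q_{j+1}^\top\m u\qquad(\m u\in\cU_1,\ 1\le j\le\alpha).$$
In particular, $\m q_j^\top\m a_1=\m q_{j+1}^\top\m f_1=\dots=\m q_{\alpha+1}^\top\m f_{\alpha+1-j}=0$. The matrix $\m H=\sum_{j=1}^\alpha\m n_j\mat{\m q_j^\top&\m 0}$ thus satisfies, for all $\m u\in\cU$ and $\boldsymbol\xi\in\R^\alpha$,
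$$(\A\m H-\m H\A)\mat{\m u\\\boldsymbol\xi}=\sum_{j=1}^\alpha\big(\m q_{j+1}^\top\m u-\m q_j^\top\m C\m u+\xi_1\m q_j^\top\m a_1\big)\m n_j=\m 0.$$
Put $\m X=\I+\eta\m H$ and $\A'=\m X^{-1}\A\m X$. The last identity shows that $\A'$ and $\A$ give the same requested products. By similarity and \eqref{pert}, $(\A',\M)\in\mathcal D_{\alpha,1}$. Since $\AD\m H=\m 0$, we have $(\A')^{\rm D}\m b=\m X^{-1}\AD\m b$. Hence
$$2\eps\ge\|\AD\m b-(\A')^{\rm D}\m b\|=\eta\|\m X^{-1}\m H\AD\m b\|\ge\frac{\eta}{\|\m X\|}|\m q_1^\top\m f_{\alpha+1}|,$$
because $\m q_1^\top\m f_{\alpha+1}$ is entry $N+1$ of $\m H\AD\m b$.

Maximizing over $(\m q_1,\dots,\m q_\alpha)$ shows that $(\m f_{\alpha+1},\m 0,\dots,\m 0)$ is within $O(\eps)$ of $\mathcal L$. So there are $\m y_j\in\cU_1$ with $\m C\m y_1=\m f_{\alpha+1}+O(\eps)$ and $\m C\m y_j=\m y_{j-1}+O(\eps)$ for $j>1$. Applying $\m C^{-1}$ repeatedly gives
\begin{equation}\label{second}
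\dist(\m f_{\alpha+1+j},\cU_1)=O(\eps),\qquad 1\le j\le\alpha.
\end{equation}
By (iv), \eqref{voldist}, \eqref{first}, and \eqref{second},
$$cr^k\le\vol_{\cU}(\m f_1,\dots,\m f_{2\alpha+1})=O(\eps^{2\alpha+1}).$$
This proves \eqref{mainD} and completes the proof of Theorem \ref{main}. \qed

\subsection{The effect of a large null space}

For $\nu\ge2$ the factor in \eqref{mainR} no longer depends on $\nu$, but the constant $c^{\nu+1}$ in Theorem \ref{conv} allows a delay of order $\nu$. Such a delay cannot be avoided. The proof embeds an orthogonal system, which is the standard hard case for transpose-free solvers \cite{derezinski}.

\begin{theorem}\label{delay}
If $\Gamma$ is sufficiently large in terms of $\Omega$, then $E_k(\mathcal R_\nu)\ge1/4$ whenever $2k<\nu$.
\end{theorem}
\begin{proof}
Choose $\delta>0$ so that $\Omega$ contains the disk $|z-\lambda|\le\delta$. For an orthogonal matrix $\m U\in\R^{\nu\times\nu}$, put
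$$\m K=\mat{\I\\\m U},\qquad \A=\m K\m U\m K^\top=\mat{\m U&\I\\\m U^2&\m U},\qquad \M^{-1}=\mat{\m 0&\delta\I\\\lambda\I&\m 0},\qquad \m b=(\m e_1,\m 0).$$
We have $\m K^\top\m K=2\I$ and $\A\M^{-1}\m K=\m K(\lambda\I+\delta\m U^2)$, so $(\A,\M)\in\mathcal R_\nu$. Since $\A^\dag=\m K\m U^\top\m K^\top/4$, the first block of $\A^\dag\m b$ is $\m U^\top\m e_1/4$. A product with $\A$ takes two products with $\m U$. There are at most $\nu-1$ of these, and we answer them by mapping the queried directions isometrically into $\m e_1^\perp$. Some unit vector $\m z$ is orthogonal to all queried directions, and $\m U$ can be completed with either $\m U\m z=\m e_1$ or $\m U\m z=-\m e_1$. The two pseudoinverse solutions differ by at least $1/2$.
\end{proof}

\subsection{Summary of the optimal factors}

Table \ref{summary} collects the results of Theorem \ref{main}. Range symmetry saves one solve over a general matrix of index one when $\nu=1$, and saves none when $\nu\ge2$. The count $\nu+1$ of the null space approach is optimal only for $\nu\le2$.

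\begin{table}[H]
\caption{Optimal worst-case factor per product with $\A$ for deterministic transpose-free methods, under \eqref{norms} and \eqref{fov} with $\Gamma\ge\Gamma_0$.}\label{summary}
\begin{center}
\begin{tabular}{l|c|c|l}
\toprule
Matrix & Target & Optimal factor & Approached by\\
\midrule
nonsingular & $\A^{-1}\m b$ & $\rho$ & preconditioned GMRES\\
range-symmetric, $\nu=1$ & $\A^\dag\m b$ & $\rho^{1/2}$ & lifting (Theorem \ref{lift})\\
range-symmetric, $\nu\ge2$ & $\A^\dag\m b$ & $\rho^{1/3}$ & Algorithm 1\\
index $\alpha\ge1$, $\nu\ge1$ & $\AD\m b$ & $\rho^{1/(2\alpha+1)}$ & Algorithm 1\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks and future work}

Any nonsingular preconditioner can be used to compute the pseudoinverse solution of a range-symmetric system, or the Drazin-inverse solution of a general system, by one run of GMRES on a consistent block system. The number of blocks, $2\alpha+1$, is also the exact asymptotic number of solves that deterministic transpose-free methods need in the worst case. Among the singular classes considered here, only range-symmetric matrices of nullity one need fewer.

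Three questions remain. First, the lower bounds use nonsymmetric matrices and preconditioners. The exact factor for symmetric $\A$ with positive definite $\M$ is not determined here, and particular problems may be much easier than the worst case. Second, our proofs do not cover randomized methods or methods that use $\A^\top$. Third, the analysis assumes exact arithmetic, and we report no numerical experiments. A small $\sigma$ improves the factor in Theorem \ref{conv} but increases its constant, so the choice of $\sigma$ in finite precision needs a separate study.

{\small
\begin{thebibliography}{99}
\bibitem{avrachenkov} K. E. Avrachenkov, M. Haviv, and P. G. Howlett. Inversion of analytic matrix functions that are singular at the origin. {\it SIAM J. Matrix Anal. Appl.}, 22:1175--1189, 2001.
\bibitem{brown} P. N. Brown and H. F. Walker. GMRES on (nearly) singular systems. {\it SIAM J. Matrix Anal. Appl.}, 18:37--51, 1997.
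\bibitem{calvetti} D. Calvetti, B. Lewis, and L. Reichel. GMRES-type methods for inconsistent systems. {\it Linear Algebra Appl.}, 316:157--169, 2000.
\bibitem{campbell} S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer. GMRES and the minimal polynomial. {\it BIT}, 36:664--675, 1996.
\bibitem{choi} S.-C. T. Choi, C. C. Paige, and M. A. Saunders. MINRES-QLP: A Krylov subspace method for indefinite or singular symmetric systems. {\it SIAM J. Sci. Comput.}, 33:1810--1836, 2011.
\bibitem{crouzeix} M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. {\it SIAM J. Matrix Anal. Appl.}, 38:649--655, 2017.
\bibitem{derezinski} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{driscoll} T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. {\it SIAM Rev.}, 40:547--578, 1998.
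\bibitem{du} K. Du, J.-J. Fan, and F. Wang. Obtaining the pseudoinverse solution of singular range-symmetric linear systems with GMRES-type methods. arXiv:2401.11788, 2024.
\bibitem{eiermann} M. Eiermann. Fields of values and iterative methods. {\it Linear Algebra Appl.}, 180:167--197, 1993.
\bibitem{greenbaum} A. Greenbaum, F. Kyanfar, and A. Salemi. On the convergence rate of DGMRES. {\it Linear Algebra Appl.}, 552:219--238, 2018.
\bibitem{halikias} D. Halikias, M. E. Hochstenbach, and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
\bibitem{jiao} X. Jiao and Q. Chen. Approximate generalized inverses with iterative refinement for $\epsilon$-accurate preconditioning of singular systems. arXiv:2009.01673, 2020.
\bibitem{liu} Y. Liu, A. Milzarek, and F. Roosta. Obtaining pseudo-inverse solutions with MINRES. arXiv:2309.17096, 2023.
\bibitem{moret} I. Moret. A note on the superlinear convergence of GMRES. {\it SIAM J. Numer. Anal.}, 34:513--516, 1997.
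\bibitem{nemirovsky} A. S. Nemirovsky. Information-based complexity of linear operator equations. {\it J. Complexity}, 8:153--175, 1992.
\bibitem{saad} Y. Saad and M. H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. {\it SIAM J. Sci. Statist. Comput.}, 7:856--869, 1986.
\bibitem{sidi} A. Sidi. DGMRES: A GMRES-type algorithm for Drazin-inverse solution of singular nonsymmetric linear systems. {\it Linear Algebra Appl.}, 335:189--204, 2001.
\bibitem{sugihara} K. Sugihara and K. Hayami. Right preconditioned GMRES for arbitrary singular systems. arXiv:2310.16442, 2023.
\bibitem{nagy} B. Sz.-Nagy and C. Foias. {\it Harmonic Analysis of Operators on Hilbert Space}. North-Holland, Amsterdam, 1970.
\bibitem{veinott} A. F. Veinott, Jr. Discrete dynamic programming with sensitive discount optimality criteria. {\it Ann. Math. Statist.}, 40:1635--1660, 1969.
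\end{thebibliography}
}
\end{document}
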